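# Convergence of Decomposition Training for RBF Networks: Gaussian Units with Arbitrary Data and Multiquadric Units with Generic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buzzi, Grippo, and Sciandrone proved that the limit points of their block decomposition algorithm for radial basis function (RBF) networks are stationary for the regularized least-squares error. We show that, in the main cases, the unmodified algorithm converges to a single point. For Gaussian units this holds for every training set, number of units, and positive regularization parameter, because the error always has finitely many stationary points. For direct and inverse multiquadrics it holds for almost all targets when the inputs and the origin are in general position, and an example shows that the hypothesis on the inputs cannot be dropped. In both settings, all stationary points are nondegenerate for almost all targets, and the original line search and threshold rule then give a linear rate. For piecewise smooth $C^1$ basis functions and almost all targets, the outputs on the training set converge.

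## 1 Introduction

An RBF network with $M$ hidden units and one output computes the function
$$y(x;w,c)=\sum_{i=1}^M w_i\,\phi(\|x-c_i\|^2),\qquad x\in\mathbb R^n,$$
where $w_i\in\mathbb R$ are the weights and $c_i\in\mathbb R^n$ the centers. Supervised training on the pairs $(x^p,t_p)$, $p=1,\dots,P$, can be posed as the minimization of
$$E(w,c)=\sum_{p=1}^P\big(y(x^p;w,c)-t_p\big)^2+\epsilon\big(\|w\|^2+\|c\|^2\big),\qquad \epsilon>0. \tag{1.1}$$

Buzzi, Grippo, and Sciandrone (2001) proposed to alternate exact minimization in $w$ with inexact minimizations in the single centers, skipping those centers whose partial gradient is small. Their main result, proposition 3, states that the steps tend to zero and that all limit points are stationary. It does not say whether the weights and centers converge, and it gives no rate.

Since then, two lines of work have addressed questions of this kind. The first uses the Kurdyka–Łojasiewicz (KL) inequality (Absil, Mahony, & Andrews, 2005; Attouch, Bolte, & Svaiter, 2013). It proves convergence of many block methods (Xu & Yin, 2013; Bolte, Sabach, & Teboulle, 2014; Lauga, 2026; Porta, Rebegoldi, & Sebastiani, 2026) and covers analytic objectives with any data. However, it needs an inequality tying the steps to the full gradient. The algorithm of Buzzi et al. need not satisfy one, and we show that it can fail to converge on an analytic error function. Moreover, KL rates depend on an exponent that is usually unknown.

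The second line studies the stationary points themselves. Bottman, Cooper, and Lerario (2023) proved that they are nondegenerate when each parameter has its own generic penalty coefficient. They conjectured that ordinary weight decay suffices for nonlinear feedforward networks. Benning and Dereich (2025) proved almost sure nondegeneracy for the population error of shallow sigmoidal networks with a random target function, on the set of nonredundant parameters.

In this article we work with the error 1.1 on the whole parameter space and obtain the following results for every $M$ and every $\epsilon>0$.

- With Gaussian units, $E$ has finitely many stationary points for **every** training set. The algorithm therefore always converges.
- With multiquadric units, and with the inputs and the origin in general position, the same conclusions hold for all target vectors outside a closed null set.
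- In both settings, all stationary points are nondegenerate for targets outside a closed null set. The implementation used by Buzzi et al. then converges linearly.
- With any piecewise smooth $C^1$ basis function, the training outputs converge for almost all targets. If $\phi$ is analytic with linearly independent translates and $P>2M(n+1)$, the parameters converge as well for almost all inputs and targets.

The first three results impose no relation between $M$ and $P$, and they allow coincident centers and zero weights.

Several ideas come from elsewhere. Wang (2026) used the transcendence theorem of Ax (1971) to prove that a homoscedastic Gaussian mixture has finitely many critical points; see also Okuno (2026) and Améndola and Rodriguez (2026). Our Gaussian proof carries that argument over to the coupled training equations, whose coefficients have both signs and depend on the unknowns. The closest work to our multiquadric proof is Enciso and Peralta-Salas (2026), on equilibria of Coulomb charges in $\mathbb R^3$. Our lemma 2 parallels their analysis of complex zeros of squared distances. Here the penalty term must also be controlled, and a maximum principle replaces their algebraic curve, which permits real exponents. The dimension count in section 6 is due to Sontag (2002).

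Section 2 gives the notation and the algorithm. Sections 3 and 4 treat Gaussian and multiquadric networks, section 5 the rate, and section 6 other basis functions. Section 7 lists what remains open. The proofs are in appendixes A through D.

## 2 Problem Formulation and Preliminary Results

Throughout, $\phi$ is continuously differentiable on $[0,\infty)$. We write $z=(w,c)\in\mathbb R^N$, where $N=M(n+1)$, and $\theta_i=(w_i,c_i)$. For a single unit $\theta=(\omega,a)\in\mathbb R\times\mathbb R^n$, put
$$s_p=\|a-x^p\|^2,\qquad g(\theta)=\big(\omega\phi(s_p)\big)_{p=1}^P .$$
The vector of training outputs is $Y(z)=\sum_i g(\theta_i)$, so $E=\|t-Y(z)\|^2+\epsilon\|z\|^2$. For $r\in\mathbb R^P$ define
$$h_r(\theta)=\epsilon\|\theta\|^2-2r^Tg(\theta).$$
If $r=t-Y(z)$ is the residual and $J=DY(z)$, then
$$\nabla_{\theta_i}E(z)=\nabla h_r(\theta_i),\qquad \nabla^2E(z)=\operatorname{diag}\big(\nabla^2h_r(\theta_i)\big)+2J^TJ, \tag{2.1}$$
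where the second formula assumes $\phi\in C^2$. Thus $z$ is stationary exactly when every unit is stationary for $h_r$, that is, solves
$$\epsilon\omega=\sum_p r_p\phi(s_p),\qquad \epsilon a=\sum_p\lambda_p(a-x^p),\qquad\text{where }\lambda_p=2\omega r_p\phi'(s_p). \tag{2.2}$$

Let $S(t)$ denote the set of stationary points of $E$. We use the following fact.

- If $\phi'(s)\to0$ as $s\to\infty$, then $S(t)$ is compact, and uniformly bounded for $t$ in a bounded set.

Indeed, at a stationary point $w$ minimizes $E(\cdot,c)$, so $\|r\|^2+\epsilon\|w\|^2\le\|t\|^2$. For large $\|a\|$ we then have $\sum_p|\lambda_p|\le\epsilon/4$ and $\|a-x^p\|\le2\|a\|$, which is incompatible with equation 2.2.

We now recall algorithm 3 of Buzzi et al. (2001). Set
$$f_i^k(a)=E(w^{k+1},c_1^{k+1},\dots,c_{i-1}^{k+1},a,c_{i+1}^k,\dots,c_M^k),\qquad d_i^k=-\nabla f_i^k(c_i^k).$$
The step sizes $\alpha_i^k$ are subject to the following requirement.

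**Condition 1.** For each $i$, the reductions $f_i^k(c_i^k)-f_i^k(c_i^k+\alpha_i^kd_i^k)$ are nonnegative. If they tend to zero, then $\alpha_i^k\|d_i^k\|\to0$, and $d_i^k\to0$ along every subsequence on which the current parameter vector converges.

**Algorithm BD**

**Data.** Initial centers $c^0$, constants $\tau_i>0$, and positive thresholds $\xi_i^k\to0$.

**Step 0.** Put $k=0$.

**Step 1.** Let $w^{k+1}$ minimize $E(\cdot,c^k)$.

**Step 2.** For $i=1,\dots,M$, keep $c_i^{k+1}=c_i^k$ if $\|\nabla_{c_i}E(w^{k+1},c^k)\|\le\xi_i^k$. Otherwise:

- (a) Find $\alpha_i^k$ by a line search obeying condition 1.
- (b) Choose any $\tilde c$ with $f_i^k(\tilde c)\le f_i^k(c_i^k+\alpha_i^kd_i^k)$. Take $c_i^{k+1}=\tilde c$ if $f_i^k(\tilde c)\le f_i^k(c_i^k)-\tau_i\|\tilde c-c_i^k\|^2$, and $c_i^{k+1}=c_i^k+\alpha_i^kd_i^k$ if not.

**Step 3.** Increase $k$ by one and return to step 1.

**Proposition 1** (Buzzi et al., 2001, proposition 3). *Every sequence $z^k=(w^k,c^k)$ produced by algorithm BD is bounded, satisfies $\|z^{k+1}-z^k\|\to0$, and has only stationary limit points.*

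A bounded sequence whose steps tend to zero has a compact connected set of limit points (Ostrowski, 1966). Hence algorithm BD converges whenever $S(t)$ is finite.

We also use two standard properties of analytic sets (Łojasiewicz, 1965, 1991).

- **(F1)** A real analytic set is a countable union of analytic submanifolds. If it has a nonisolated point, it contains a nonconstant analytic arc.
- **(F2)** A nonconstant holomorphic curve within a complex analytic set passes through each of its nonisolated points. For a holomorphic map on such a set, the points that are nonisolated in their own fiber form a closed set.

## 3 Gaussian Networks

For the basis function
$$\phi(s)=e^{-s/\sigma},\qquad\sigma>0, \tag{3.1}$$
no hypothesis on the data is needed. The next result is proved in appendix A.

**Proposition 2.** *Let $\phi$ be given by equation 3.1. For every $n,M,P$, every training set, and every $\epsilon>0$:*

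*i. The function $E$ has finitely many stationary points.*

*ii. Every sequence produced by algorithm BD converges to one of them.*

Repeated inputs, symmetric designs, and binary class labels are all covered.

**Remark 1.** Assertion i gives convergence for any method that has the properties in proposition 1. It also applies to the two-block algorithms 1 and 2 of Buzzi et al. Their sequences are bounded, have stationary limit points, and satisfy $\|w^{k+1}-w^k\|\to0$ (appendix A of that paper), so their weights converge.

## 4 Multiquadric Networks

We next consider
$$\phi(s)=(s+\sigma)^\beta,\qquad \sigma>0,\quad \beta<1,\quad\beta\ne0. \tag{4.1}$$
The exponent $\beta=1/2$ gives the function used in the experiments of Buzzi et al., and $\beta=-1/2$ gives the inverse multiquadric. The penalty on the centers acts as an additional input at the origin, so we put $x^0=0$.

**Condition 2.** Any $n+1$ or fewer of the points $x^0,x^1,\dots,x^P$ are affinely independent.

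Almost all inputs satisfy this condition. It implies that the points $x^p$ lying in any one affine hyperplane are affinely independent. The three propositions of this section are proved in appendix B.

**Proposition 3.** *Let $\phi$ be given by equation 4.1, and assume condition 2. For every $r\in\mathbb R^P$, all stationary points of $h_r$ are isolated.*

It matters that no $r$ is excluded. If a single $h_r$ had a curve of stationary points, many units could be placed on that curve, and the corresponding targets could fill an open set.

**Proposition 4.** *Suppose that either $\phi$ is given by equation 3.1, or $\phi$ is given by equation 4.1 and condition 2 holds. Fix the inputs, $M$, and $\epsilon>0$. There is a closed set $B\subset\mathbb R^P$ of measure zero such that, for every $t\notin B$:*

*i. The set $S(t)$ is finite, and $\nabla^2E$ is nonsingular at each of its points.*

*ii. Every sequence produced by algorithm BD converges to a stationary point.*

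Without condition 2, convergence can fail on an open set of targets.

**Proposition 5.** *Let $n=2$, $M=P=1$, $x^1=0$, $\epsilon=1$, and $\phi(s)=(s+\sigma)^{1/2}$. For every $t>1+\sigma$ and $\tau_1>0$, algorithm BD has a run, with a backtracking line search, whose centers accumulate at every point of a circle.*

In this example $E$ is analytic and semialgebraic. The KL property alone therefore does not imply convergence of algorithm BD.

## 5 Rate of Convergence

A rate requires some control of the line search and the thresholds, since both can be arbitrarily slow. In the next condition we omit the indices $i,k$.

**Condition 3.** There are constants $\gamma,\gamma',\bar\alpha>0$ and $\bar\chi>1$ with the following property. Whenever $d\ne0$, the step $\alpha>0$ satisfies $f(c+\alpha d)\le f(c)-\gamma\alpha^2\|d\|^2$ and at least one of:

- (a) $\alpha\ge\bar\alpha$;
- (b) $f(c+\alpha d)\ge f(c)-\gamma'\alpha^2\|d\|^2$;
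- (c) $f(c+\chi\alpha d)\ge\min\{f(c+\alpha d),\,f(c)-\gamma(\chi\alpha)^2\|d\|^2\}$ for some $\chi\in(1,\bar\chi]$.

**Condition 4.** For some $K\ge1$ we have $\zeta^k\le\xi_i^k\le K\zeta^k$. Here $\zeta^0>0$, and $\zeta^{k+1}=\zeta^k/2$ if $c^{k+1}=c^k$, while $\zeta^{k+1}=\zeta^k$ otherwise.

The implementation of Buzzi et al. has these properties. Their algorithm LS satisfies conditions 3 and 1 by their propositions 4 and 5. Their thresholds have the form $\zeta^k(1+E)$, with $E$ the current error. The following result is proved in appendix C.

**Proposition 6.** *Under the hypotheses of proposition 4, let $t\notin B$, and run algorithm BD with conditions 3 and 4. For every starting point there are $z^*\in S(t)$, $C>0$, and $q\in(0,1)$ such that*
$$\|z^k-z^*\|\le Cq^k\qquad\text{for all }k\ge1 .$$

## 6 Other Basis Functions

Part of the analysis extends to basis functions for which no KL inequality is available. The proof is in appendix D.

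**Proposition 7.** *Let $\phi\in C^1[0,\infty)$ be infinitely differentiable outside a finite set, and fix $M$ and $\epsilon>0$.*

*i. For any inputs and almost every $t$, the outputs $Y(z^k)$ converge in every run of algorithm BD.*

*ii. Suppose also that $\phi$ is analytic on $[0,\infty)$, that the functions $x\mapsto\phi(\|x-a\|^2)$, $a\in\mathbb R^n$, are linearly independent, and that $P>2M(n+1)$. For almost all inputs, and then for almost every $t$, every run of algorithm BD converges to a stationary point.*

Assertion i includes the compactly supported piecewise polynomial and Matérn functions, whenever they are $C^1$ in $s$.

## 7 Conclusion

For Gaussian networks, the convergence theorem of Buzzi et al. holds for the whole sequence, with no change to the algorithm and no restriction on the data. For multiquadrics it does so under condition 2 and for almost all targets. In both settings the original implementation converges linearly for almost all targets.

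We do not know whether, under condition 2, the multiquadric error has finitely many stationary points for the exceptional targets as well. Our results also do not assert that the limit is a minimizer, and the constants in proposition 6 depend on the problem and on the run.

## Appendix A

We use the following case of theorem 3 of Ax (1971). If $\ell_1,\dots,\ell_m$, $m\ge1$, are analytic functions on an interval and are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(\ell_1,\dots,\ell_m,e^{\ell_1},\dots,e^{\ell_m})\ge m+1 .$$
The next lemma is the counting argument of Wang (2026) in the form needed here.

**Lemma 1.** *Let $a_1,\dots,a_M$ be analytic arcs in $\mathbb R^n$ defined on a common interval. Let $\mathcal K$ be the field generated over $\mathbb C$ by the functions $e^{\ell_{pi}}$, where $\ell_{pi}=-\|a_i-x^p\|^2/\sigma$. If all coordinates of the $a_i$ belong to $\mathcal K$, then $\mathcal K=\mathbb C$.*

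**Proof.** Otherwise some $\ell_{pi}$ is nonconstant. Among the $\ell_{pi}$ choose a maximal family $\ell_1,\dots,\ell_m$ independent over $\mathbb Q$ modulo constants, so that $m\ge1$. Some positive integer power of each $e^{\ell_{pi}}$ lies in $\mathbb C(e^{\ell_1},\dots,e^{\ell_m})$. Hence $\operatorname{trdeg}_{\mathbb C}\mathcal K\le m$. But $\mathcal K$ contains the $\ell_j$, which are polynomials in the coordinates of the $a_i$. This contradicts Ax's theorem. ∎

**Proof of Proposition 2.** Since $\phi'=-\phi/\sigma$, the first equation in 2.2 gives
$$\sum_p\lambda_p=-2\epsilon\omega^2/\sigma. \tag{A.1}$$
The second equation can then be solved for the center:
$$a=\frac{2\omega\sum_p r_p\phi(s_p)\,x^p}{\epsilon(\sigma+2\omega^2)}. \tag{A.2}$$
The denominator is positive whatever the signs of the weights and residuals.

Suppose that the compact set $S(t)$ is infinite. By (F1) it contains a nonconstant analytic arc. Along the arc, let $\Phi$ be the matrix with entries $\phi(\|c_i-x^p\|^2)$, and let $\mathcal K$ be the field they generate over $\mathbb C$. Stationarity in $w$ gives
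$$w=(\Phi^T\Phi+\epsilon I)^{-1}\Phi^Tt,\qquad r=t-\Phi w .$$
The inverted matrix is positive definite along the arc, so the coordinates of $w$ and $r$ belong to $\mathcal K$. By equation A.2, so do those of every center. Lemma 1 gives $\mathcal K=\mathbb C$, so the arc is constant. This contradiction proves assertion i. Assertion ii follows from proposition 1 and the connectedness of the limit set. ∎

**Remark 2.** For Gaussian units and any fixed $r$, the stationary points of $h_r$ are isolated. Along an analytic arc of such points, equations 2.2 and A.2 put $\omega$ and $a$ in the field generated by the $\phi(s_p)$, and lemma 1 applies with $M=1$.

## Appendix B

For $a,b\in\mathbb C^n$, let $a\cdot b=\sum_j a_jb_j$ be the bilinear product, and let $\|a\|$ be the Hermitian norm. Given a real number $\kappa$, put
$$u_0(a)=a\cdot a+\kappa,\qquad u_p(a)=(a-x^p)\cdot(a-x^p)+\sigma\quad(p\ge1),$$
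and $Q(a)=1+\|a\|+|a\cdot a|$. Each ratio $u_p/Q$ is bounded on $\mathbb C^n$.

**Lemma 2.** *Assume condition 2. Let $a^j\in\mathbb C^n$ and $\mu^j\to\mu$ in $\mathbb C^{P+1}$ satisfy*
$$\sum_{p=0}^P\mu_p^j(a^j-x^p)=0. \tag{B.1}$$
*Suppose that $T=\{p:\mu_p\ne0\}$ contains an index $p\ge1$. Then $u_p(a^j)/Q(a^j)$ fails to tend to zero for some $p\in T$.*

**Proof.** Suppose that all these ratios tend to zero. We show that the points $x^p$, $p\in T$, lie in a real hyperplane and that
$$\sum_{p\in T}\mu_p=0,\qquad\sum_{p\in T}\mu_px^p=0. \tag{B.2}$$
Taking real or imaginary parts then contradicts condition 2. After passing to a subsequence, there are two cases.

*Case 1: $a^j\to a$.* Then $u_p(a)=0$ for $p\in T$. Put $b=\operatorname{Im}a$. We have $b\ne0$, because $u_p>0$ on $\mathbb R^n$ for $p\ge1$. The imaginary part of $u_p(a)=0$ gives
$$b\cdot(\operatorname{Re}a-x^p)=0,\qquad p\in T.$$
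This is the required hyperplane. It also shows that $b\cdot(a-x^p)=\mathrm i\|b\|^2$ for $p\in T$. Taking the limit in equation B.1 and multiplying by $b$, we get $\sum\mu_p=0$. The same limit then gives $\sum\mu_px^p=0$.

*Case 2: $\|a^j\|\to\infty$ and $a^j/\|a^j\|\to X$.* For $p\in T$ we have both $u_p(a^j)=a^j\cdot a^j+O(\|a^j\|)$ and $u_p(a^j)=o(Q(a^j))$. Hence $Q(a^j)=O(\|a^j\|)$ and $u_p(a^j)=o(\|a^j\|)$. Subtracting two such relations gives
$$X\cdot(x^p-x^{p'})=0,\qquad p,p'\in T. \tag{B.3}$$
The inputs are real, so this also holds with $\operatorname{Re}X$, $\operatorname{Im}X$, or $\bar X$ in place of $X$. The points therefore lie in a real hyperplane.

Equation B.1 shows that $(\sum_p\mu_p^j)a^j$ converges to $v=\sum_{p\in T}\mu_px^p$. Consequently $\sum\mu_p=0$, and $v=mX$ for some $m\in\mathbb C$. Since $\sum\mu_p=0$, the vector $v$ is a combination of the differences in equation B.3. Thus $m=\bar X\cdot v=0$, and equation B.2 follows. ∎

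**Proof of Proposition 3.** Let $I=\{p:r_p\ne0\}$. If $I$ is empty, the only stationary point is $0$. Let $I$ be nonempty, and suppose that some stationary point is not isolated. By (F1) there is a nonconstant analytic arc of stationary points. On it $h_r$ is constant and, by equation 2.2, equals $\epsilon(\|a\|^2-\omega^2)$. Hence $\omega^2=u_0(a)$ on the arc for a suitable real $\kappa$.

*Step 1: a complex family of equations.* For $\rho\in\mathbb C^I$, let $\mathcal A(\rho)$ be the set of $(\omega,a,\ell)\in\mathbb C\times\mathbb C^n\times\mathbb C^I$ satisfying
$$e^{\ell_p}=u_p(a)\quad(p\in I),\qquad \omega^2=u_0(a), \tag{B.4}$$
$$\epsilon\omega=\sum_{p\in I}\rho_pe^{\beta\ell_p},\qquad \epsilon a=2\beta\omega\sum_{p\in I}\rho_pe^{(\beta-1)\ell_p}(a-x^p). \tag{B.5}$$
Let $\mathcal N$ consist of the tuples $(\rho,\omega,a,\ell)$ such that $|\rho_p|=|r_p|$ for all $p\in I$ and $(\omega,a,\ell)$ is a nonisolated point of $\mathcal A(\rho)$.

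The real arc, with $\rho=r$ and $\ell_p=\log u_p$, shows that $\mathcal N$ is nonempty. By (F2), applied to the projection onto $\rho$, the set $\mathcal N$ is closed. It is also invariant under the substitutions
$$(\rho_p,\ell_p)\mapsto\big(\rho_pe^{-2\pi\mathrm i\beta m},\ \ell_p+2\pi\mathrm i m\big),\qquad m\in\mathbb Z, \tag{B.6}$$
which preserve $|\rho_p|$ and every term in equations B.4 and B.5.

*Step 2: a lower bound.* We claim that, for some $\delta>0$,
$$|u_p(a)|\ge\delta\,Q(a)\quad\text{on }\mathcal N,\qquad p\in I. \tag{B.7}$$
Otherwise there are an index $q\in I$ and a sequence in $\mathcal N$ with $u_q(a^j)/Q(a^j)\to0$. No subsequence of $a^j$ tends to $0$, since $u_q(0)>0$. As $\omega=0$ forces $a=0$, we may assume $\omega^j\ne0$.

At each point of the sequence, define $\lambda_0=-\epsilon$, $\lambda_p=2\beta\omega\rho_pe^{(\beta-1)\ell_p}$ for $p\in I$, and $\lambda_p=0$ for the remaining indices. Equations B.4 and B.5 give
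$$\sum_{p=0}^P\lambda_p(a-x^p)=0,\qquad \sum_{p\in I}\lambda_pu_p=2\beta\epsilon\omega^2=-2\beta\lambda_0u_0. \tag{B.8}$$
Pass to a subsequence on which $\mu^j=\lambda^j/\|\lambda^j\|$ converges to some $\mu\ne0$, with support $T$. If $T=\{0\}$, the first identity in equation B.8 would imply $a^j\to0$. So $T$ contains an index $p\ge1$.

For each such index,
$$|\mu_p^j|\le\frac{|\mu_p^j|}{|\mu_q^j|}=\frac{|r_p|}{|r_q|}\left(\frac{|u_q(a^j)|}{|u_p(a^j)|}\right)^{1-\beta}.$$
The left side has a positive limit and $\beta<1$. Therefore $u_p(a^j)=O(|u_q(a^j)|)=o(Q(a^j))$.

It follows that $\mu_p^ju_p(a^j)/Q(a^j)\to0$ for every $p\in I$, since for $p\notin T$ we have $\mu_p^j\to0$. If $0\in T$, the second identity in equation B.8 and $\beta\ne0$ now give $u_0(a^j)/Q(a^j)\to0$. Thus $u_p/Q\to0$ for every $p\in T$, contrary to lemma 2. This proves equation B.7.

*Step 3: the maximum principle.* Fix $q\in I$ and set
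$$\Psi(a)=\big(1/u_q(a),\ a/u_q(a)^2\big).$$
Where $u_q\ne0$, this map is holomorphic, injective, and nonzero. By equation B.7,
$$\|\Psi(a)\|\le(\delta^{-1}+\delta^{-2})/Q(a)\quad\text{on }\mathcal N .$$
Along a sequence maximizing $\|\Psi\|$ on $\mathcal N$, the vector $a$ is therefore bounded. By equations B.4 and B.7, so are $\omega$ and $\operatorname{Re}\ell$. Using equation B.6 we may keep each $\operatorname{Im}\ell_p$ in $[0,2\pi]$. Since $\mathcal N$ is closed, the maximum is attained at some $(\rho^*,\omega^*,a^*,\ell^*)$.

By (F2), a nonconstant holomorphic map from a disk into $\mathcal A(\rho^*)$ sends $0$ to $(\omega^*,a^*,\ell^*)$. Every point of its image is nonisolated in $\mathcal A(\rho^*)$. Hence the norm of $\Psi$ along the disk has an interior maximum, and $\Psi$ is constant there. Then $a$ is constant, and equations B.4 and B.5 make $\ell$ and $\omega$ constant too. This is a contradiction. ∎

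**Lemma 3.** *Under the hypotheses of proposition 4, let $\theta=(\omega,a)$ be stationary for $h_r$. If $Dg(\theta)v=0$ and $\nabla^2h_r(\theta)v=0$, then $v=0$.*

**Proof.** Write $v=(v_0,v')$ and $G(a)=\sum_pr_p\phi(s_p)$. Stationarity means $\epsilon\omega=G$ and $\epsilon a=\omega\nabla G$. The assumptions on $v$ read
$$v_0\phi(s_p)+2\omega\phi'(s_p)(a-x^p)^Tv'=0\qquad(p=1,\dots,P), \tag{B.9}$$
$$\epsilon v_0=\nabla G^Tv',\qquad \epsilon v'=v_0\nabla G+\omega\nabla^2G\,v'. \tag{B.10}$$
If $\omega=0$, then $v_0=0$ because $\phi>0$, and equation B.10 gives $v'=0$.

Let $\omega\ne0$. Multiplying equation B.9 by $r_p$ and summing, we obtain
$$0=v_0G+\omega\nabla G^Tv'=2\epsilon\omega v_0,$$
so $v_0=0$. Since $\phi'$ has no zeros, $(a-x^p)^Tv'=0$ for all $p\ge1$. Also $\epsilon a^Tv'=\omega\nabla G^Tv'=0$. Thus every input is orthogonal to $v'$. From
$$\nabla^2G=\sum_pr_p\big(2\phi'(s_p)I+4\phi''(s_p)(a-x^p)(a-x^p)^T\big)$$
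and equation B.10 we get $\epsilon v'=(\sum_{p\ge1}\lambda_p)v'$.

If $v'\ne0$, then $\sum_{p\ge1}\lambda_p=\epsilon$. For Gaussian units this contradicts equation A.1. For multiquadrics, equation 2.2 gives the nontrivial relation $\sum_{p\ge1}\lambda_px^p=0$. But $x^0,\dots,x^P$ lie in the hyperplane orthogonal to $v'$, so $x^1,\dots,x^P$ are linearly independent by condition 2. Hence $v'=0$. ∎

**Proof of Proposition 4.** Let $B$ be the projection onto the $t$ variables of the analytic set
$$\{(z,t):\nabla E=0,\ \det\nabla^2E=0\}.$$
It is closed because $S(t)$ is locally uniformly bounded.

Suppose that $B$ has positive measure. By (F1) and Sard's theorem, the projection is a submersion at some point of a submanifold contained in this analytic set. There is then an analytic map $t\mapsto z(t)$, on an open set $U$, whose values are degenerate stationary points. Put $r(t)=t-Y(z(t))$.

We claim that $Dr$ is nonsingular somewhere in $U$. If not, the constant rank theorem, applied near a point of maximal rank, gives a nonconstant curve in $U$ on which $r$ is constant. Along this curve, each $\theta_i(t)$ moves continuously among the stationary points of one function $h_r$. These are isolated, by remark 2 or proposition 3. So $z(t)$ is constant on the curve, and so is $t=r+Y(z(t))$, which is absurd.

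Fix a point where $Dr$ is nonsingular, and put $H_i=\nabla^2h_r(\theta_i)$. Differentiating the stationarity equations in $t$ gives
$$\nabla^2E\;Dz=2J^T,\qquad H_i\,D\theta_i=2\,Dg(\theta_i)^TDr. \tag{B.11}$$
Let $v=(v_1,\dots,v_M)\ne0$ satisfy $\nabla^2E\,v=0$. The first identity gives $Jv=0$, so $H_iv_i=0$ for every $i$ by equation 2.1. The second identity and the invertibility of $Dr$ give $Dg(\theta_i)v_i=0$. By lemma 3 every $v_i$ vanishes, a contradiction.

Thus $B$ has measure zero. For $t\notin B$, the compact set $S(t)$ consists of nondegenerate, hence isolated, points. This proves assertion i, and assertion ii follows as in proposition 2. ∎

**Proof of Proposition 5.** We use the line search that starts from $\min\{1,\|d\|^2\}$ and halves $\alpha$ until
$$f(c+\alpha d)\le f(c)-\tfrac12\alpha\|d\|^2 .$$
It satisfies condition 1. If the reductions tend to zero, then $\alpha\|d\|^2\to0$, and $\alpha\|d\|\to0$ because $\alpha\le1$. Suppose that $d\to\bar d\ne0$ on a convergent subsequence. Then $\alpha\to0$, while the first trial step stays away from zero, so eventually $2\alpha$ was rejected. The mean value theorem gives $-\|\bar d\|^2\ge-\frac12\|\bar d\|^2$, which is false.

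With $R=\|c\|$, we have
$$\min_wE(w,c)=e(R):=\frac{t^2}{1+\sigma+R^2}+R^2 .$$
At $R_*=\sqrt{t-1-\sigma}$ we have $e'=0$ and $e''=8R_*^2/t>0$. So there are $m_1,m_2>0$ such that
$$m_1(R-R_*)\le e'(R)\le m_2(R-R_*)$$
on a right neighborhood of $R_*$. Choose $R_0>R_*$ close to $R_*$, and define
$$D_k=e'(R_k),\qquad R_{k+1}=R_k-D_k^3 .$$
Then $R_{k+1}-R_*=(1-b_k)(R_k-R_*)$, where $0<b_k\le m_2D_k^2\le1/2$. The radii decrease and stay above $R_*$, so $D_k\to0$ and $R_k\to R_*$. Thus $\prod(1-b_k)=0$, which forces $\sum D_k^2=\infty$.

Take $\|c^0\|=R_0$ and $\xi_1^k=D_k/2$, and suppose inductively that $\|c^k\|=R_k$. After step 1 we have $d^k=-D_kc^k/R_k$, so the center is not skipped. If $R_0$ is close enough to $R_*$, local Lipschitz continuity of $\nabla E$ ensures that the first trial step $D_k^2$ is accepted. It gives a point of norm $R_{k+1}$ and reduces $E$ by at least $D_k^4/2$.

Let $\tilde c$ be this point rotated counterclockwise through the angle $\eta D_k^2$, with $\eta>0$ fixed. The rotation does not change $E$, and
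$$\|\tilde c-c^k\|\le D_k^2(D_k+\eta R_0).$$
For small $\eta$ and $R_0-R_*$, we have $\tau_1(D_k+\eta R_0)^2\le1/2$ for all $k$, so step 2b accepts $\tilde c$. The angles tend to zero and have infinite sum. Every point of the circle $\|c\|=R_*$ is therefore a limit point. ∎

## Appendix C

**Proof of Proposition 6.** All iterates and intermediate points lie in a compact level set of $E$. Let $L$ be a Lipschitz constant of $\nabla E$ on a ball containing this set and all trial points with step size at most $\bar\chi$. The letter $C$ denotes constants independent of $k$.

We first bound the step sizes from below. Let $d\ne0$ and $\alpha\le1$. For $0\le s\le\bar\chi$,
$$\tfrac{d}{ds}f(c+sd)\le-(1-Ls)\|d\|^2,\qquad f(c+sd)\le f(c)-s\big(1-\tfrac{Ls}2\big)\|d\|^2 .$$
In case b of condition 3, the second inequality gives $\alpha\ge1/(\gamma'+L/2)$. In case c, either $f(c+\chi\alpha d)\ge f(c+\alpha d)$, and the first inequality gives $\chi\alpha\ge1/L$, or the second gives $\chi\alpha\ge1/(\gamma+L/2)$. So the step sizes have a positive lower bound $\alpha_{\min}$.

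Consequently, the update of a center that is not skipped reduces $E$ by at least
$$\max\big\{\gamma\alpha_{\min}^2\|d_i^k\|^2,\ \min(\gamma,\tau_i)\|c_i^{k+1}-c_i^k\|^2\big\}. \tag{C.1}$$
Put $v^k=(w^{k+1},c^k)$ and $e_k=E(v^k)-\lim_jE(v^j)$, so that $e_k$ decreases to zero. By equation C.1,
$$\|c^{k+1}-c^k\|^2\le C(e_k-e_{k+1}). \tag{C.2}$$

Call iteration $k$ *active* if some center is not skipped, and *idle* otherwise. In an active iteration, the first center that is not skipped has $d_i^k\ne0$ and moves. Thus $\zeta^k$ is halved exactly at the idle iterations.

If center $i$ is not skipped, then
$$\|\nabla_{c_i}E(v^k)\|\le\|d_i^k\|+L\|c^{k+1}-c^k\|\le C\sqrt{e_k-e_{k+1}} .$$
If center $j$ is skipped in the same iteration, then
$$\|\nabla_{c_j}E(v^k)\|\le K\zeta^k\le K\|\nabla_{c_i}E(v^k)\|.$$
Since $\nabla_wE(v^k)=0$, we obtain
$$(\zeta^k)^2\le\|\nabla E(v^k)\|^2\le C(e_k-e_{k+1})\qquad\text{if $k$ is active}, \tag{C.3}$$
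$$\|\nabla E(v^k)\|\le\sqrt M\,K\zeta^k\qquad\text{if $k$ is idle}. \tag{C.4}$$
By equation C.3 there are infinitely many idle iterations, so the thresholds do tend to zero. By proposition 4, $z^k$ and $v^k$ converge to a nondegenerate stationary point $z^*$. Hence, from some index $k_0$ on,
$$e_k\le C\|v^k-z^*\|^2\le C\|\nabla E(v^k)\|^2 .$$
It follows that $e_{k+1}\le q_0e_k$ at active iterations, for some $q_0\in(0,1)$, and that $e_k\le C(\zeta^k)^2$ at idle ones.

Consider the $m=k-k_0$ iterations from $k_0$ to $k-1$. If at least half are active, then $e_k\le q_0^{m/2}e_{k_0}$. Otherwise the last idle one, $j$, has $\zeta^j\le2^{1-m/2}\zeta^{k_0}$, so $e_k\le e_j\le C2^{-m}$. In either case $e_k\le Cq^{2k}$ for a fixed $q\in(0,1)$.

Finally, $E$ is quadratic in $w$ with Hessian at least $2\epsilon I$, so
$$\epsilon\|w^{k+2}-w^{k+1}\|^2\le E(z^{k+1})-E(v^{k+1})\le e_k .$$
Together with equation C.2, this gives $\|z^{k+1}-z^k\|\le Cq^k$. Summing over the tail completes the proof. ∎

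## Appendix D

**Proof of Proposition 7.** *Assertion i.* It suffices to show that, for almost every $t$, each set $Y_p(S(t))\subset\mathbb R$ has measure zero. The connected limit set of a run is then mapped by each $Y_p$ to a single point.

We first reduce to the smooth case. Let $\Sigma$ be a finite set, containing $0$, outside which $\phi$ is smooth. Classify a center by recording which of its squared distances $s_p$ belong to $\Sigma$, and their values. Each class is an open subset of $\mathbb R^n$ or of an intersection of spheres, possibly of radius zero. It is therefore a manifold on which every $\phi(s_p)$ is smooth. So $\mathbb R^N$ is a finite union of manifolds on which $Y$ and $E$ are smooth. Stationary points remain stationary under restriction, and it is enough to work in one of countably many charts, with coordinates $u$.

In such a chart put $F(u,t)=\nabla_uE$. Then
$$dF=H\,du-2J^Tdt,$$
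where $H$ is symmetric and $J=D_uY$.

We use a decomposition of the kind introduced by Morse (1939). The zero set of $F$ is a finite union of sets $Z$, each contained in a submanifold $W$ such that $d(F|_W)=0$ at all points of $Z$. This follows by induction on the dimension. The zeros at which $dF=0$ form one set. Every other zero lies on one of the hypersurfaces $\{F_l=0,\ dF_l\ne0\}$, to which the induction hypothesis applies.

By Sard's theorem, almost every $t$ is a regular value of all the projections $W\to\mathbb R^P$. Fix such a $t$, let $W_t$ be the fiber, and take a point of $Z\cap W_t$. If $(v,0)$ is tangent to $W_t$ there, then $Hv=0$. Let $\mathbf e_p$ be the $p$th coordinate vector. By regularity, some vector $(b,\mathbf e_p)$ is tangent to $W$, and it satisfies $Hb=2J^T\mathbf e_p$. Therefore
$$2\,\mathbf e_p^TJv=b^THv=0 .$$
So every point of $Z\cap W_t$ is critical for the restriction of $Y_p$ to $W_t$. A second application of Sard's theorem shows that $Y_p(Z\cap W_t)$ has measure zero, as required.

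*Assertion ii.* Following Sontag (2002), we show that for almost all inputs the vector $Y(z)$ determines the function $y(\cdot\,;z)$. The pairs $(z,z')$ defining different functions form an open subset of $\mathbb R^{2N}$. Over this subset, consider the analytic set of tuples $(z,z',x^1,\dots,x^P)$ with $y(x^p;z)=y(x^p;z')$ for all $p$.

Each fiber over $(z,z')$ is a product of $P$ proper analytic subsets of $\mathbb R^n$, and has dimension at most $P(n-1)$. By the constant rank theorem, each submanifold given by (F1) has dimension at most $2N+P(n-1)<Pn$. The projection of the set to the space of inputs thus has measure zero.

Take inputs outside this projection and $t$ as in assertion i. All limit points of a run then have the same residual $r$ and define the same function $y$. By equation 2.2, the weight of a unit is determined by its center and by $r$, so units with a common center cannot cancel. By the independence of the translates, $y$ determines the finite set $A$ of centers that carry nonzero weights. A unit with zero weight has center $0$, again by equation 2.2.

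Every center of every limit point therefore belongs to $A\cup\{0\}$, and the centers determine the weights. The limit set is finite and connected, so it is a single point. ∎

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization, 16*, 531–547.

Améndola, C., & Rodriguez, J. I. (2026). A ridgeline correspondence criterion: The number of modes of a Gaussian mixture is finite. arXiv:2608.28558.

Attouch, H., Bolte, J., & Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming, 137*, 91–129.

Ax, J. (1971). On Schanuel's conjectures. *Annals of Mathematics, 93*, 252–268.

Benning, F., & Dereich, S. (2025). In almost all shallow analytic neural network optimization landscapes, efficient minimizers have strongly convex neighborhoods. arXiv:2504.08867.

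Bolte, J., Sabach, S., & Teboulle, M. (2014). Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Mathematical Programming, 146*, 459–494.

Bottman, N., Cooper, Y., & Lerario, A. (2023). How regularization affects the geometry of loss functions. arXiv:2307.15744.

Buzzi, C., Grippo, L., & Sciandrone, M. (2001). Convergent decomposition techniques for training RBF neural networks. *Neural Computation, 13*, 1891–1920.

Enciso, A., & Peralta-Salas, D. (2026). The finiteness conjecture for equilibria of electric fields generated by point charges of one sign. arXiv:2609.03965.

Lauga, G. (2026). A block-coordinate descent framework for non-convex composite optimization. Application to sparse precision matrix estimation. arXiv:2601.21467.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques.* Bures-sur-Yvette: IHES.

Łojasiewicz, S. (1991). *Introduction to complex analytic geometry.* Basel: Birkhäuser.

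Morse, A. P. (1939). The behavior of a function on its critical set. *Annals of Mathematics, 40*, 62–70.

Okuno, A. (2026). Unconditional finiteness of the number of critical points of Gaussian mixture densities. arXiv:2608.30334.

Ostrowski, A. M. (1966). *Solution of equations and systems of equations* (2nd ed.). New York: Academic Press.

Porta, F., Rebegoldi, S., & Sebastiani, A. (2026). Block-coordinate plug-and-play methods with Armijo-like line-search for image restoration. arXiv:2603.01734.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science, 12*, 553–583.

Wang, H. (2026). On finite Gaussian mixtures: Finiteness of the number of modes and an application to NPMLE. arXiv:2608.16675.

Xu, Y., & Yin, W. (2013). A block coordinate descent method for regularized multiconvex optimization with applications to nonnegative tensor factorization and completion. *SIAM Journal on Imaging Sciences, 6*, 1758–1789.
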